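\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=0.8in]{geometry}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{definition}{{\sc Definition}}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Fz}{\mathcal{F}_0}

\title{\textbf{A sequential anchored local minimization algorithm for multicomposite optimization, with $\cO(\epsilon^{-1})$ complexity in RNN training}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Wang and Chen showed that an $\epsilon$-approximate second-order d-stationary point of a nonconvex nonsmooth multicomposite problem can be found in $\cO(\epsilon^{-2})$ iterations. We lower this exponent and strengthen the stationarity condition. For their application, the training of ReLU recurrent neural networks (RNNs), our algorithm needs $\cO(\epsilon^{-1})$ iterations, and the bound contains no Lipschitz constant or penalty parameter. An iteration takes polynomially many operations when the hidden width and the number $m$ of nearly zero preactivations are fixed. For general networks whose smooth components have Lipschitz Hessians, it needs $\cO(\epsilon^{-3/2})$ iterations, each of polynomial cost for fixed $m$. With Lipschitz $p$th derivatives it needs $\cO(\epsilon^{-(p+1)/p})$ evaluations, which is optimal. In all cases, $\cO(\log\log(1/\eta))$ further iterations locate the approximately stationary point to within $\eta$. No constraint qualification or growth condition is used.
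\end{abstract}

\section{Introduction}
Consider the penalized multicomposite problem
\begin{equation}\label{P1}\tag{P1}
\min_{z\in\R^{\bar N}}\ \Theta(z):=F(z)+\sum_{\ell=1}^L\beta_\ell\|u_\ell-\psi_{\ell-1}(\theta,u_1,\dots,u_{\ell-1})\|_1,
\qquad F(z):=g(u)+\lambda\|\theta\|^2 .
\end{equation}
Here $z=(\theta,u)$ consists of the parameters $\theta\in\R^n$ and the layer outputs $u=(u_1,\dots,u_L)$, and $\lambda,\beta_\ell>0$. We keep the assumptions of \cite{JWC26}: the loss $g\ge0$ is smooth, each component of each $\psi_{\ell-1}$ is smooth or continuous piecewise affine, and all these functions are twice directionally differentiable. We say that \eqref{P1} has \emph{order $p$} if its smooth functions have locally Lipschitz $p$th derivatives. The setting of \cite{JWC26} is order $1$, and the RNN problem studied there has every order. Collecting terms gives $\Theta=F+H+\|c\|_1$, with $H$ piecewise affine and $c$ smooth.

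The algorithm SRPA of Jin, Wang and Chen \cite{JWC26} solves one convex problem for each piece of $H$ within distance $\delta$ of the iterate. It reaches an $\epsilon$-approximate second-order d-stationary point (Definition \ref{def:d}) within
\begin{equation}\label{eq:old}
\left\lceil\kappa_1+6\gamma^2\eta_1^{-1}\rho_1^{-1}\Delta\,\epsilon^{-2}\right\rceil
\end{equation}
iterations, provided that $g$ is convex and the $\beta_\ell$ exceed the threshold \eqref{eq:beta} below. In this bound $\Delta$ is the initial optimality gap, $\eta_1<1$ and $\rho_1$ are parameters, and $\kappa_1$ bounds the number of rejected steps. The constant $\gamma$ is at least $\max\{8\Delta\delta^{-2},\rho_1+2\bar K_c\}$, where $\bar K_c$ is a Lipschitz constant of $\nabla c$. For a ReLU RNN with $T\ge2$ time steps, each ReLU layer contributes a factor of at least $2$ to \eqref{eq:beta}. Hence $\bar K_c\ge2^{T-1}$, and \eqref{eq:old} is at least $2^T\Delta\epsilon^{-2}$.

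The criterion of \cite{JWC26} asks for a point within distance $\epsilon$ of a point whose descent slope is at most $\epsilon$. For compositions of a convex function with a smooth map, the prox-linear method also meets it in $\cO(\epsilon^{-2})$ iterations \cite{DIL,DP}. The known analyses of higher-order composite methods do not lower this exponent. Nabou and Necoara \cite{NN} obtain slope $\cO(k^{-p/(p+1)})$ after $k$ iterations, but at distance $\cO(k^{-1/(p+1)})$, which gives $\cO(\epsilon^{-(p+1)})$ for the present criterion. Cartis, Gould and Toint \cite{CGT} obtain $\cO(\epsilon^{-(p+1)/p})$ for the decrease of a linearized model with a convex outer function. This is a weaker measure, since a decrease of $\epsilon$ allows slope $\sqrt\epsilon$ over a distance $\sqrt\epsilon$. Their second-order bound for composite problems is $\cO(\epsilon^{-3})$. These higher-order bounds exclude the cost of the nonconvex subproblems.

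Other second-order results concern the Moreau envelope of a weakly convex function \cite{DDD}, a Goldstein-type condition \cite{GS}, and stationarity tests for shallow ReLU networks \cite{YSJ}. Gebken and Ulbrich \cite{GU} use higher-order models to obtain local superlinear convergence for lower-$C^2$ functions. The objective of \eqref{P1} is in general not weakly convex.

\subsection{Contribution}
First, we use a second-order condition that holds on a ball of prescribed radius. It implies the condition of \cite{JWC26} and excludes saddle points which that condition accepts.

Second, we propose a sequential anchored local minimization algorithm, SALM. Its iterates converge to a single approximately stationary point. The table lists the number of iterations needed to come within $\eta$ of that point, omitting an additive $\cO(\log\log(1/\eta))$. The choice $\eta=\cO(\epsilon)$ gives the conclusion of \cite{JWC26}. Here $N_h$ is the hidden width, and $m$ bounds the number of nearly zero ReLU arguments at the iterates.
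\begin{center}
\begin{tabular}{llll}
\toprule
Problem & Iterations & Work per iteration & Theorem\\
\midrule
ReLU Elman RNN & $1+64\Delta\delta^{-1}\epsilon^{-1}$ & polynomial for fixed $m$ and $N_h$ & \ref{thm:rnn}\\
order $2$ & $\cO(\epsilon^{-3/2})$ & polynomial for fixed $m$ & \ref{thm:net}\\
order $p$ & $\cO(\epsilon^{-(p+1)/p})$ & global minimization of a Taylor model & \ref{thm:taylor}\\
order $1$ & $\cO(\epsilon^{-2})$ & convex problems on the pieces within $\cO(\epsilon)$ & \ref{thm:taylor}\\
\bottomrule
\end{tabular}
\end{center}
The first two rows account for all the work in the subproblems. In the first row the total work is polynomial in $T$, in the sample size, and in the input and output dimensions. The last two rows need neither convexity of $g$ nor a threshold on $\beta_\ell$. The polynomials have high degree, so for large $m$ or $N_h$ an iteration is far more expensive than the $2^m$ convex problems of SRPA. We make no claim about practical speed.

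Finally, we show that the evaluation bounds are optimal in $\epsilon$ and $\eta$. In particular, the exponent $2$ cannot be lowered at order $1$. We also show that, under the exponential time hypothesis, our second-order guarantee requires time $n^{\Omega(m)}$.

The anchors follow the proofs of the variational principles of Ekeland \cite{Eke} and of Borwein and Preiss \cite{BP}. Accumulated proximal terms also appear in Allen-Zhu's recursive regularization \cite{AZ}. Enumerating nearly active pieces comes from \cite{PRA,JWC26}. Our subalgorithms use the decision procedures of \cite{GP,BPR}, which extend work of Barvinok \cite{Bar}, and Bienstock's idea \cite{Bie} of recovering an approximate solution from feasibility tests.

\subsection{Organization}
Section \ref{sec:rel} compares the stationarity conditions. Section \ref{sec:alg} presents SALM, its convergence and its iteration bounds. Section \ref{sec:sub} solves the subproblems and proves the main results for networks. Section \ref{sec:low} contains the lower bounds.

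\subsection{Notation and preliminaries}
The norm $\|\cdot\|$ is Euclidean, $\B(x;r)$ is a closed ball, and $[a]_+=\max\{a,0\}$. An \emph{operation} is an arithmetic operation, a comparison or a square root on real numbers. The directional derivatives are defined by
$\Theta(y+\tau d)=\Theta(y)+\tau\Theta'(y;d)+\frac{\tau^2}{2}\Theta^{(2)}(y;d)+o(\tau^2)$ as $\tau\downarrow0$.

\begin{definition}[\cite{JWC26}]\label{def:d}
A point $z$ is an $\epsilon$-approximate second-order d-stationary point of \eqref{P1} if some $y\in\B(z;\epsilon)$ has the following two properties. Every unit vector $d$ satisfies $\Theta'(y;d)\ge-\epsilon$, and every unit vector $d$ with $\Theta'(y;d)=-\epsilon$ satisfies $\Theta^{(2)}(y;d)\ge-\epsilon$.
\end{definition}

The level sets of $\Theta$ are compact \cite[proof of Lemma 2.2]{JWC25}. Let $Z(\theta)=(\theta,U(\theta))$ be the point given by the forward pass $u_\ell=\psi_{\ell-1}(\theta,u_1,\dots,u_{\ell-1})$, and put
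\[
\Fz:=Z(\R^n),\qquad f:=F\circ Z,\qquad z^0:=Z(0),\qquad X_0:=\{\theta\mid f(\theta)\le f(0)\}.
\]
The set $\Fz$ is closed and $X_0$ is compact. Let $K\ge1$ be a Lipschitz constant of $Z$ on $X_0+\B(0;1)$.

As in \cite{JWC26}, let $K_g$ and $K_{\ell-1}$ be Lipschitz constants of the directional derivatives of $g$ and $\psi_{\ell-1}$ with respect to the $u$-part of the direction, valid for each fixed $\theta$-part and at every $z$ with $\Theta(z)\le\Theta(z^0)$. The threshold of \cite{JWC26} is
\begin{equation}\label{eq:beta}
\beta_\ell>(K_g+1)\prod_{j=\ell+1}^L(1+K_{j-1}),\qquad \ell=1,\dots,L.
\end{equation}

\section{Relationship between stationarity on a ball and d-stationarity}\label{sec:rel}
\begin{definition}\label{def:ball}
Let $\phi$ be a function on a closed set $\cC$, let $y\in\cC$ and let $\varrho\in(0,1]$. The point $y$ is $(\epsilon_1,\varrho)$-stationary if $\phi(w)\ge\phi(y)-\epsilon_1\|w-y\|$ for all $w\in\cC\cap\B(y;\varrho)$. It is $(\epsilon_1,\epsilon_2,\varrho)$-stationary if there is a vector $v$ with $\|v\|\le\epsilon_1$ such that
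\begin{equation}\label{eq:ball}
\phi(w)\ge\phi(y)+v^\top(w-y)-\frac{\epsilon_2}{2}\|w-y\|^2\qquad\text{for all }w\in\cC\cap\B(y;\varrho).
\end{equation}
If $\cC$ is not mentioned, it is the whole space.
\end{definition}

For a $C^2$ function on the whole space, \eqref{eq:ball} gives the usual conditions $\|\nabla\phi(y)\|\le\epsilon_1$ and $\nabla^2\phi(y)\succeq-\epsilon_2I$.

\begin{lemma}\label{lem:imply}
If $y$ is $(\epsilon/2,\varrho)$-stationary or $(\epsilon/2,\epsilon_2,\varrho)$-stationary for $\Theta$, then every $z\in\B(y;\epsilon)$ is an $\epsilon$-approximate second-order d-stationary point.
\end{lemma}
\begin{proof}
Both conditions give $\Theta'(y;d)\ge-\epsilon/2$ for unit vectors $d$. So no unit vector has $\Theta'(y;d)=-\epsilon$.
\end{proof}

\begin{remark}
The proof shows that the second requirement of Definition \ref{def:d} can be met by halving $\epsilon$. Even at $\epsilon=0$ it accepts saddle points. Take $\theta=(A,V)\in\R^2$, $u_1=V$, $u_2=[u_1]_+$, $u_3=Au_2$, $g=(u_3-1)^2$, $\lambda=1/2$ and $\beta_3>2$. Then $\Theta'(0;d)\ge(\beta_3-2)|d_{u_3}|$, and $\Theta(\tau d)\ge1=\Theta(0)$ if $d_{u_3}=0$. Hence the origin satisfies Definition \ref{def:d} with $\epsilon=0$. However, $\nabla f(0)=0$ and $f(t,t)=1-t^2+t^4$, so \eqref{eq:ball} fails for $f$ at the origin whenever $\epsilon_2<1$. The radius also matters, because the nearby points $(0,-t)$ are $(t,0,t)$-stationary. In our second-order results $\varrho/\epsilon_1\to\infty$ as $\epsilon_1\to0$.
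\end{remark}

To pass from $\Fz$ to the whole space we need a uniform version of the exact penalty property of \cite{JWC25}.

\begin{lemma}\label{lem:pen}
Under \eqref{eq:beta} there is $\bar\varrho>0$ such that every $w=(\theta,u)$ within distance $\bar\varrho$ of $Z(X_0)$ satisfies
\begin{equation}\label{eq:pen}
\Theta(w)\ge f(\theta)+\|w-Z(\theta)\|.
\end{equation}
\end{lemma}
\begin{proof}
Enlarge $K_g$ and the $K_{\ell-1}$ slightly, keeping \eqref{eq:beta}. Fix $\bar z\in Z(X_0)$, so that $\Theta(\bar z)\le\Theta(z^0)$. Near $\bar z$, each of $g$ and $\psi_{\ell-1}$ is the sum of its value at $\bar z$, its directional derivative along $z-\bar z$, and a $C^1$ remainder whose derivative vanishes at $\bar z$. (The remainder of a piecewise affine component is zero.) On a ball around $\bar z$ these functions are therefore Lipschitz in $u$ with the enlarged constants.

If $w$ is close enough to $\bar z$, both $w$ and $Z(\theta)$ lie in this ball. Put $b_\ell=\|u_\ell-\psi_{\ell-1}(\theta,u_1,\dots,u_{\ell-1})\|$ and $E_\ell=\sum_{i\le\ell}\|u_i-U_i(\theta)\|$. Then $E_1=b_1$ and $E_\ell\le(1+K_{\ell-1})E_{\ell-1}+b_\ell$. By \eqref{eq:beta}, $(K_g+1)E_L\le\sum_\ell\beta_\ell b_\ell$. Hence
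\[
\Theta(w)\ge f(\theta)-K_gE_L+\sum_\ell\beta_\ell b_\ell\ge f(\theta)+E_L\ge f(\theta)+\|w-Z(\theta)\|.
\]
Thus \eqref{eq:pen} holds on an open set containing the compact set $Z(X_0)$.
\end{proof}

\begin{theorem}\label{thm:lift}
Assume \eqref{eq:beta}. Let $\bar\theta\in X_0$, $y=Z(\bar\theta)$ and $\epsilon_1+\epsilon_2\varrho\le1$. Suppose that $\bar\theta$ is $(\epsilon_1,\epsilon_2,\varrho)$-stationary for $f$, or that $y$ is $(\epsilon_1,\epsilon_2,\varrho)$-stationary for $F$ on $\Fz$. Then $y$ is $(\epsilon_1,\epsilon_2,\min\{\bar\varrho,\varrho/K\})$-stationary for $\Theta$.
\end{theorem}
\begin{proof}
The first hypothesis implies the second, with the vector $(v,0)$, because $\|\theta-\bar\theta\|\le\|Z(\theta)-y\|$. Assume the second. The function $P(w)=v^\top(w-y)-\frac{\epsilon_2}{2}\|w-y\|^2$ is $1$-Lipschitz on $\B(y;\varrho)$. If $w=(\theta,u)$ is within $\min\{\bar\varrho,\varrho/K\}$ of $y$, this ball contains $w$ and $Z(\theta)$. Lemma \ref{lem:pen} gives
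\[
\Theta(w)\ge F(y)+P(Z(\theta))+\|w-Z(\theta)\|\ge\Theta(y)+P(w).\qedhere
\]
\end{proof}

\section{SALM}\label{sec:alg}
Let $\phi$ be continuous and bounded below on a closed set $\cC$. We will take $\phi=\Theta$, $\phi=f$, or $\phi=F$ on $\Fz$. A \emph{$(\rho,\tau)$-step} for a function $G$ at $x\in\cC$ is a point $\hat x$ with
\[
\hat x\in\cC\cap\B(x;2\rho),\qquad G(\hat x)\le\min_{\cC\cap\B(x;\rho)}G+\tau .
\]
One \emph{iteration} computes one step. Given $\epsilon,r\in(0,1]$ and $q\in\{1,2\}$, set
\begin{equation}\label{eq:par}
t_0=1,\quad t_{j+1}=\tfrac14t_j^{5/4},\qquad r_j=rt_j,\qquad \tau_j=\frac{\epsilon r}{64}\,t_j^{q+1},\qquad \mu_j=\frac{2\tau_j}{r_{j+1}^q}.
\end{equation}

The descent phase of Algorithm \ref{alg} finds a point that nearly minimizes $\phi$ on a ball of radius $r$. This ball contains an approximately stationary point, but $r$ may be much larger than $\epsilon$. The anchoring phase locates such a point. Each added anchor confines all later iterates to a much smaller ball, while the total perturbation stays small.

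\begin{algorithm}[htbp]
\caption{SALM}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^1\in\cC$; $\epsilon,r\in(0,1]$; $q\in\{1,2\}$. Set $x=x^1$.
\STATE (Descent) Compute an $(r,\tau_0)$-step $\hat x$ for $\phi$ at $x$.
\STATE If $\phi(\hat x)\le\phi(x)-\tau_0$, set $x=\hat x$ and return to line 1. Otherwise set $a_0=x$ and $G_0=\phi$.
\FOR{$j=0,1,\dots$}
\STATE (Anchoring) Set $G_{j+1}=G_j+\mu_j\|\cdot-a_j\|^q$.
\STATE Compute an $(r_{j+1},\tau_{j+1})$-step $\hat x$ for $G_{j+1}$ at $a_j$.
\STATE Set $a_{j+1}=\hat x$ if $G_{j+1}(\hat x)\le G_{j+1}(a_j)$, and $a_{j+1}=a_j$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Global convergence}
The descent phase is finite because $\phi$ is bounded below. By construction,
\begin{equation}\label{eq:mono}
\phi\le G_j\le G_{j+1},\qquad G_{j+1}(a_{j+1})\le G_{j+1}(a_j)=G_j(a_j).
\end{equation}
In particular, $\phi$ is at most $\phi(x^1)$ at every iterate. Put $D=\cC\cap\B(a_0;r)$.

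\begin{lemma}\label{lem:trap}
For every $j\ge0$:
\begin{itemize}
\item[(a)] $a_j\in D$ and $G_j(a_j)\le\min_DG_j+2\tau_j$;
\item[(b)] $\|a_j-a_i\|\le r_{i+1}$ for all $i\le j$.
\end{itemize}
\end{lemma}
\begin{proof}
If (a) holds at index $i$, then $G_{i+1}(w)\ge G_i(a_i)-2\tau_i+\mu_i\|w-a_i\|^q$ on $D$. By the choice of $\mu_i$,
\begin{equation}\label{eq:trap}
w\in D,\quad G_{i+1}(w)\le G_i(a_i)\quad\Longrightarrow\quad\|w-a_i\|\le r_{i+1}.
\end{equation}
The last descent iteration gives $\phi(a_0)-\tau_0<\phi(\hat x)\le\min_D\phi+\tau_0$, which proves (a) at $0$.

Suppose (a) holds up to $j$. For $i<j$, \eqref{eq:mono} gives $G_{i+1}(a_j)\le G_j(a_j)\le G_i(a_i)$, so \eqref{eq:trap} proves (b) at $j$. In particular $\|a_j-a_0\|\le r/4$. Since $2r_{j+1}\le r/2$, we get $a_{j+1}\in D$. A minimizer of $G_{j+1}$ on $D$ has value at most $G_{j+1}(a_j)=G_j(a_j)$, so by \eqref{eq:trap} it lies in $\B(a_j;r_{j+1})$. The definition of a step now yields $G_{j+1}(a_{j+1})\le\min_DG_{j+1}+\tau_{j+1}$, which proves (a) at $j+1$.
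\end{proof}

\begin{theorem}\label{thm:conv}
The iterates converge to a point $y\in\cC$ with $\phi(y)\le\phi(x^1)$ and $\|a_j-y\|\le r_{j+1}$. This point is $(\epsilon/2,r/4)$-stationary if $q=1$, and $(\epsilon/2,\,2\epsilon/r,\,r/4)$-stationary if $q=2$.
\end{theorem}
\begin{proof}
The first assertion follows from Lemma \ref{lem:trap}(b) and \eqref{eq:mono}. From \eqref{eq:par}, $\mu_j=\epsilon t_j^{3/4}/8$ if $q=1$ and $\mu_j=\epsilon t_j^{1/2}/(2r)$ if $q=2$. As $t_j\le4^{-j}$, the sum $\mu=\sum_j\mu_j$ is at most $\epsilon/4$ and $\epsilon/r$, respectively. So $Q=\sum_{j\ge0}\mu_j\|\cdot-a_j\|^q$ is finite. For $w\in D$ and $i\le j$,
\[
G_i(a_j)\le G_j(a_j)\le G_j(w)+2\tau_j\le\phi(w)+Q(w)+2\tau_j .
\]
Let $j\to\infty$ and then $i\to\infty$. It follows that $y$ minimizes $\phi+Q$ on $D$, and $D$ contains $\cC\cap\B(y;r/4)$.

If $q=1$, then $Q$ is $\mu$-Lipschitz, which gives the claim. If $q=2$, then
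\[
Q(w)=Q(y)-v^\top(w-y)+\mu\|w-y\|^2,\qquad v=2\sum_j\mu_j(a_j-y),
\]
and $\|v\|\le2\mu\cdot r/4\le\epsilon/2$. This gives \eqref{eq:ball} with $\epsilon_2=2\epsilon/r$.
\end{proof}

\subsection{Complexity bounds}
Let $\Delta=\phi(x^1)-\inf_\cC\phi$. For $\eta\in(0,1]$ put $j(\eta)=\lceil\log_{5/4}\log_4(4/\eta)\rceil$.

\begin{theorem}\label{thm:count}
After at most
\begin{equation}\label{eq:count}
1+\frac{64\Delta}{\epsilon r}+j(\eta)
\end{equation}
iterations, the current iterate and all later ones lie in $\B(y;\eta)$. The steps required for this have $t_j\ge(\eta/4)^5$.
\end{theorem}
\begin{proof}
Each descent iteration except the last decreases $\phi$ by at least $\tau_0=\epsilon r/64$. Solving the recursion in \eqref{eq:par} gives $\log_4(1/t_j)=4(5/4)^j-4$. For $j\ge j(\eta)$ we therefore have $r_{j+1}\le4^{-(5/4)^j}\le\eta$. For $j\le j(\eta)$ we have $\log_4(1/t_j)\le5\log_4(4/\eta)$.
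\end{proof}

The complexity thus depends on the largest radius $r$ at which steps can be computed. We begin with Taylor models. Suppose \eqref{P1} has order $p$. Let $F_z$ and $c_z$ be the Taylor polynomials of degree $p$ of $F$ and $c$ at $z$, and put $\Phi_z=F_z+H+\|c_z\|_1$. By Taylor's theorem and compactness, there is $M\ge1$ such that
\begin{equation}\label{eq:model}
|\Theta(w)-\Phi_z(w)|\le M\|w-z\|^{p+1}\qquad\text{if }\Theta(z)\le\Theta(x^1)\text{ and }\|w-z\|\le1 .
\end{equation}

\begin{theorem}\label{thm:taylor}
Let \eqref{P1} have order $p\ge1$, with arbitrary $\beta_\ell>0$. Run SALM with $\phi=\Theta$, $q=\min\{p,2\}$ and $r=(\epsilon/(192M))^{1/p}$. Each step can be computed from the derivatives of $F$ and $c$ up to order $p$ at the current iterate. After at most
\[
1+64(192M)^{1/p}\Delta\,\epsilon^{-(p+1)/p}+j(\eta)
\]
iterations, the iterate is within $\eta$ of the point $y$ of Theorem \ref{thm:conv}. For $\eta\le\epsilon$ it is an $\epsilon$-approximate second-order d-stationary point.
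\end{theorem}
\begin{proof}
To obtain an $(r_j,\tau_j)$-step for $G_j$ at $z$, minimize $\Phi_z+(G_j-\Theta)$ on $\B(z;r_j)$ to accuracy $Mr_j^{p+1}$. Here $G_j-\Theta$ is the known sum of anchors. By \eqref{eq:model}, the error in $G_j$ is at most $3Mr_j^{p+1}=\epsilon rt_j^{p+1}/64\le\tau_j$. Now apply Theorems \ref{thm:conv} and \ref{thm:count} and Lemma \ref{lem:imply}.
\end{proof}

\begin{remark}
For $p=1$ the subproblem is convex on each polyhedral piece of $H$, and only pieces within distance $r=\cO(\epsilon)$ occur. With such a small $\delta$, the bound \eqref{eq:old} would be of order $\epsilon^{-6}$. Unlike SRPA, the algorithm takes $\epsilon$ and an upper bound on $M$ as input.
\end{remark}

\section{Subalgorithms and total cost}\label{sec:sub}
We now compute steps with larger radii at polynomial cost. We use two published decision procedures.
\begin{itemize}
\item[(D1)] Whether $k$ polynomials of degree at most $2$ in $l$ variables have a common real zero can be decided in $(2l)^{\cO(k)}$ operations \cite[Theorem 1.2 and Corollary 1.6]{GP}.
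\item[(D2)] Consider $k$ polynomial equations and weak inequalities in $(X,Y)\in\R^{k'}\times\R^l$, of degree at most $d$ in $X$ and at most $2$ in $Y$. The Betti numbers of their solution set, and hence its emptiness, can be determined in $(2lkd)^{2^{\cO(k+k')}}$ operations \cite[Theorem 1.3]{BPR}.
\end{itemize}

\begin{lemma}\label{lem:search}
Let $B\ge1$ and $\rho,\zeta\in(0,1]$. Let $\chi_0,\dots,\chi_k$ be $B$-Lipschitz on $\B(x;\rho)\subset\R^n$, with $|\chi_0|\le B$ there. A \emph{test} decides whether a system $\chi_i(\theta)\le b_i$, $0\le i\le k$, has a solution in this ball, with some coordinates prescribed and one more confined to an interval. Consider
\[
\chi^*=\min\{\chi_0(\theta)\mid\theta\in\B(x;\rho),\ \chi_i(\theta)\le0\text{ for }1\le i\le k\}.
\]
With $\cO(n\log(2nB/\zeta))$ tests one can either show that this problem is infeasible, or find $\theta\in\B(x;\rho)$ with $\chi_0(\theta)\le\chi^*+2\zeta$ and $\chi_i(\theta)\le\zeta$ for $1\le i\le k$.
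\end{lemma}
\begin{proof}
One test decides feasibility. If the problem is feasible, bisection gives $b_0\le\chi^*+\zeta$ such that the system with $b_1=\dots=b_k=0$ is solvable. Halve $[x_1-\rho,x_1+\rho]$ at least once and until its length is at most $\zeta/(nB)$, always keeping a half that contains the first coordinate of a solution. Fix $\theta_1$ at the endpoint nearer to $x_1$. The solution so modified stays in the ball, and it satisfies the system with every $b_i$ increased by $\zeta/n$. Repeat with this relaxed system for the other coordinates in turn.
\end{proof}

A continuous piecewise affine function is a composition of affine maps and ReLUs, by its max--min representation \cite[Chapter 2]{Sch}. We assume that the piecewise affine components are given in this form. The forward pass is then a list of scalar instructions $w_1,\dots,w_S$, which includes the coordinates of $U$ and ends with $f$. Each $w_i$ is either a smooth function of $(\theta,w_1,\dots,w_{i-1})$, or a ReLU $[\alpha_i]_+$ of an earlier value $\alpha_i$.

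A \emph{pattern} $\nu$ assigns a sign $\nu_i=\pm1$ to each ReLU. Replacing $[\alpha_i]_+$ by $[\nu_i]_+\alpha_i$ throughout the list gives smooth functions $w^\nu,\alpha_i^\nu,Z^\nu,f^\nu$ of $\theta$. The next lemma shows that a small violation of the signs changes the values only slightly. Because of it we never need to restore feasibility, and so we need no constraint qualification.

\begin{lemma}\label{lem:stab}
There is a constant $C$ with the following property. Let $\theta\in X_0+\B(0;1)$, $\zeta\ge0$, and let $\nu$ be a pattern. If every ReLU satisfies $\nu_i\alpha_i(\theta)\ge0$ or $\nu_i\alpha_i^\nu(\theta)\ge-\zeta$, then $\|w(\theta)-w^\nu(\theta)\|\le C\zeta$.
\end{lemma}
\begin{proof}
All the vectors $(\theta,w(\theta))$ and $(\theta,w^\nu(\theta))$ lie in one ball, on which the smooth instructions are Lipschitz. So the error at a smooth instruction is at most a constant times the largest earlier error. At a ReLU with $\nu_i\alpha_i\ge0$ we have $w_i=[\nu_i]_+\alpha_i$, so the error is at most $|\alpha_i-\alpha_i^\nu|$. At a ReLU with $\nu_i\alpha_i^\nu\ge-\zeta$ we have $|[\alpha_i^\nu]_+-w_i^\nu|\le\zeta$, so the error is at most $|\alpha_i-\alpha_i^\nu|+\zeta$. The claim follows by induction on $i$.
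\end{proof}

\subsection{General networks}
Let \eqref{P1} have order $2$, and suppose that each smooth instruction and its first two derivatives can be evaluated in $(n+S)^{\cO(1)}$ operations. Enlarge $K$ so that it is also a Lipschitz constant of every $\alpha_i$ on $X_0+\B(0;1)$. Choose $\Lambda\ge1$ so that the quadratic Taylor polynomials of all $f^\nu$ and $\alpha_i^\nu$ at any $x\in X_0$ have error at most $\Lambda\|\theta-x\|^3$ on $\B(x;1)$.

\begin{theorem}\label{thm:net}
Put $M=(4+3C)\Lambda$. Run SALM from $x^1\in X_0$ with $\phi=f$, $q=2$ and $r=\frac18\sqrt{\epsilon/M}$. Let $m$ bound the number of ReLUs with $|\alpha_i(x)|\le Kr$ at each iterate $x$.
\begin{itemize}
\item[(a)] The limit is $\big(\epsilon/2,\,16\sqrt{M\epsilon},\,\frac1{32}\sqrt{\epsilon/M}\big)$-stationary for $f$.
\item[(b)] An iterate $x$ within $\eta$ of the limit is reached in at most $1+512\sqrt M\Delta\,\epsilon^{-3/2}+j(\eta)$ iterations. Each of them takes $(n+m+1)^{\cO(m+1)}S^{\cO(1)}\log(B_0/(\epsilon\eta))$ operations, where $B_0$ depends only on the problem.
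\item[(c)] If \eqref{eq:beta} holds and $\eta\le\epsilon/K$, then $Z(x)$ is an $\epsilon$-approximate second-order d-stationary point of \eqref{P1}.
\end{itemize}
\end{theorem}
\begin{proof}
We construct an $(r_j,\tau_j)$-step for $G=G_j$ at an iterate $x\in X_0$. Put $\rho=r_j$, $\zeta=\Lambda\rho^3\le1$ and $\cA=\{i\mid|\alpha_i(x)|\le Kr\}$. The arguments $\alpha_i$ with $i\notin\cA$ keep their signs on $\B(x;\rho)$. At most $2^m$ patterns agree with these signs. For each of them, apply Lemma \ref{lem:search} to
\[
\chi_0=\tilde f^\nu+(G-f),\qquad \chi_i=-\nu_i\tilde\alpha_i^\nu-\zeta\quad(i\in\cA),
\]
where a tilde denotes the quadratic Taylor polynomial at $x$. Among the points found, return one with the least value of $G$.

Let $\theta^*$ minimize $G$ on $\B(x;\rho)$. One of our patterns satisfies $\nu_i\alpha_i(\theta^*)\ge0$ for all $i$, and Lemma \ref{lem:stab} with $\zeta=0$ gives $w^\nu(\theta^*)=w(\theta^*)$. Hence $\theta^*$ is feasible for this pattern and $\chi^*\le G(\theta^*)+\zeta$. The point $\theta$ found for this pattern satisfies
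\[
f^\nu(\theta)+(G-f)(\theta)\le G(\theta^*)+4\zeta,\qquad \nu_i\alpha_i^\nu(\theta)\ge-3\zeta\quad(i\in\cA).
\]
By Lemma \ref{lem:stab}, $G(\theta)-G(\theta^*)\le(4+3C)\zeta=Mr_j^3=\tau_j$. So the returned point is a step.

A test involves at most $m+4$ inequalities of degree at most $2$. Squared slack variables turn them into equations, and (D1) decides the test in $(n+m+1)^{\cO(m+1)}$ operations. The anchors have total weight at most $\epsilon/r$ and lie within $r/4$ of $x$, so $B$ can be chosen independently of $\epsilon$ and $j$. Also $\zeta\ge r^3(\eta/4)^{15}$. Parts (a) and (b) now follow from Theorems \ref{thm:conv} and \ref{thm:count}. Part (c) follows from Theorem \ref{thm:lift} and Lemma \ref{lem:imply}, since $\epsilon/2+(2\epsilon/r)(r/4)=\epsilon\le1$.
\end{proof}

The rate and the two tolerances have the same orders as those of cubic regularization for smooth functions \cite{NP}.

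\subsection{Elman RNNs}
The network trained in \cite{JWC26} has inputs $\xi_t^i$ and labels $\bar o_t^i$ for $1\le i\le N$ and $1\le t\le T$. Its parameters are $\theta=(A,W,V,b,b')$ with $W\in\R^{N_h\times N_h}$. Its layer outputs $u=(\alpha,h,o)$ and its loss are given by $h_0^i=0$ and
\begin{equation}\label{eq:rnn}
\alpha_t^i=Wh_{t-1}^i+V\xi_t^i+b,\qquad h_t^i=[\alpha_t^i]_+,\qquad o_t^i=Ah_t^i+b',\qquad g=\frac1{NT}\sum_{i,t}\|o_t^i-\bar o_t^i\|^2 .
\end{equation}
(A separate regularization weight for each block of $\theta$ changes nothing below.) Let $\omega\ge2$ bound $\lambda$, $1/\lambda$ and the absolute values of the data.

For this network no Taylor model is needed, so the radius need not shrink with $\epsilon$. We also measure distances in $z$ rather than in $\theta$, which removes the Lipschitz constants from the iteration count. Put $\tilde A=(A,b')$, and introduce a square matrix variable $\Gamma$ of size $N_h+1$.

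\begin{lemma}\label{lem:quad}
Fix a pattern $\nu$ and a point $a$. Under the constraint $\Gamma=\tilde A^\top\tilde A$, each of the functions $\alpha_i^\nu(\theta)$, $F(Z^\nu(\theta))$ and $\|Z^\nu(\theta)-a\|^2$ equals a polynomial of degree at most $2T$ in $X=(W,\Gamma)$ and at most $2$ in $Y=(\tilde A,V,b)$. Its coefficients can be computed in $\bar N^{\cO(N_h^2)}$ operations.
\end{lemma}
\begin{proof}
For a fixed pattern, induction on $t$ shows that $\alpha_t^i$ and $h_t^i$ are linear in $(V,b)$, with coefficients of degree at most $t-1$ in $W$. With $\tilde h=(h_t^i,1)$, the output $o_t^i=\tilde A\tilde h$ has degree at most $2$ in $Y$. So does $\|o_t^i\|^2=\tilde h^\top\Gamma\tilde h$. Each function in the statement is an affine combination of the coordinates of $Z^\nu(\theta)$ and the squared norms of its blocks, which gives the degrees. Since $X$ has $\cO(N_h^2)$ entries, only $\bar N^{\cO(N_h^2)}$ monomials occur in the recursion.
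\end{proof}

\begin{theorem}\label{thm:rnn}
Let $\epsilon,\delta,\eta\in(0,1]$. For the network \eqref{eq:rnn}, run SALM from $x^1\in Z(X_0)$ with $\phi=F$, $\cC=\Fz$, $q=2$ and $r=\delta$. Let $m$ bound the number of preactivations of absolute value at most $\delta$ at each iterate.
\begin{itemize}
\item[(a)] The limit is $(\epsilon/2,\,2\epsilon/\delta,\,\delta/4)$-stationary for $F$ on $\Fz$.
\item[(b)] An iterate within $\eta$ of the limit is reached in at most
\[
1+\frac{64\Delta}{\delta\epsilon}+j(\eta)
\]
iterations. Each of them takes $\bar N^{2^{\cO(m+N_h^2)}}\log\dfrac{\omega}{\delta\epsilon\eta}$ operations.
\item[(c)] If $\eta\le\epsilon$, this iterate is an $\epsilon$-approximate second-order d-stationary point of \eqref{P1}, for every choice of penalty parameters satisfying \eqref{eq:beta}.
\end{itemize}
\end{theorem}
\begin{proof}
We construct a $(\rho,\tau)=(r_j,\tau_j)$-step for $G=G_j$ at an iterate $\bar z=Z(\bar\theta)$. Let $\cA=\{i\mid|\alpha_i(\bar\theta)|\le\delta\}$. Consider the at most $2^m$ patterns that agree with the signs of $\alpha_i(\bar\theta)$ outside $\cA$. For each of them, apply Lemma \ref{lem:search} on $\B(\bar\theta;\rho)$, with objective $\chi_0=G\circ Z^\nu$ and constraint functions
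\[
-\nu_i\alpha_i^\nu(\theta)\quad(i\in\cA),\qquad\qquad \frac{\|Z^\nu(\theta)-\bar z\|^2-\rho^2}{2\rho}.
\]
Choose $B$ in that lemma so that it is also a Lipschitz constant of $G$ on $\B(\bar z;2\rho)$, and take
\[
\zeta=\min\left\{\frac{\rho}{1+C},\ \frac{\tau}{2+BC}\right\}.
\]
Among the points $Z(\theta)$ obtained, return one with the least value of $G$.

Every $\theta$ found satisfies $\|Z^\nu(\theta)-\bar z\|^2\le\rho^2+2\rho\zeta$, so $\|Z^\nu(\theta)-\bar z\|\le\rho+\zeta$. For $i\notin\cA$ we have $\nu_i\alpha_i(\bar\theta)>\delta\ge\rho$, and $\alpha_i$ is a coordinate of $z$. Hence $\nu_i\alpha_i^\nu(\theta)\ge-\zeta$ holds outside $\cA$ as well as on $\cA$. Lemma \ref{lem:stab} gives $\|Z(\theta)-Z^\nu(\theta)\|\le C\zeta$, and so $Z(\theta)\in\Fz\cap\B(\bar z;2\rho)$.

Let $z^*=Z(\theta^*)$ minimize $G$ on $\Fz\cap\B(\bar z;\rho)$. Then $\theta^*\in\B(\bar\theta;\rho)$, and the preactivations outside $\cA$ have the same signs at $z^*$ and $\bar z$. So for one of our patterns $\theta^*$ is feasible and $Z^\nu(\theta^*)=z^*$. The point found for this pattern satisfies
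\[
G(Z(\theta))\le G(Z^\nu(\theta))+BC\zeta\le G(z^*)+(2+BC)\zeta\le G(z^*)+\tau .
\]
Thus the returned point is a step.

To carry out a test, append the equations $\Gamma=\tilde A^\top\tilde A$ and a redundant ball constraint on $X$, and substitute the prescribed coordinates. By Lemma \ref{lem:quad}, (D2) applies with $k+k'=\cO(m+N_h^2)$ and $l,d\le\bar N$. A test therefore takes $\bar N^{2^{\cO(m+N_h^2)}}$ operations.

It remains to count the tests. On $X_0$ we have $\|\theta\|^2\le f(0)/\lambda\le\bar N\omega^3$. Each time step of \eqref{eq:rnn} therefore increases the bounds on values, on Lipschitz constants, and on the errors in Lemma \ref{lem:stab} by a factor of at most $(\omega\bar N)^{\cO(1)}$. The anchors have total weight at most $1/\delta\le1/\rho$. So we may take $C=(\omega\bar N)^{\cO(T)}$ and $B=(\omega\bar N)^{\cO(T)}/\rho$. Since $t_j\ge(\eta/4)^5$,
\[
\log(2nB/\zeta)=\cO\Big(T\log(\omega\bar N)+\log\frac1{\delta\epsilon\eta}\Big).
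\]
This gives the cost in (b). The rest of (a) and (b) follows from Theorems \ref{thm:conv} and \ref{thm:count}. Part (c) follows from Theorem \ref{thm:lift} and Lemma \ref{lem:imply}.
\end{proof}

\begin{remark}
Replacing $\epsilon$ by $\delta\epsilon/2$ makes both tolerances in (a) at most $\epsilon$, at a cost of $\cO(\delta^{-2}\epsilon^{-1})$ iterations. The same subalgorithm also strengthens the asymptotic result of \cite{JWC26} for RNNs. Let $z^{k+1}$ be the better of $z^k$ and a $(\delta,1/k)$-step for $F$ at $z^k$, and let $\bar z$ be an accumulation point. If $w\in\Fz$ and $\|w-\bar z\|<\delta$, then $F(\bar z)\le F(z^{k+1})\le F(w)+1/k$ for infinitely many $k$. Under \eqref{eq:beta}, Theorem \ref{thm:lift} then shows that $\bar z$ is a local minimizer of \eqref{P1}.
\end{remark}

\section{Lower bounds}\label{sec:low}
An \emph{evaluation} returns all derivatives of $F$ and $c$ at one point. Part (a) of the next theorem transfers the lower bound of Carmon, Duchi, Hinder and Sidford \cite{CDHS} to \eqref{P1}. Part (b) is a resisting-oracle argument of the kind used for root finding.

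\begin{theorem}\label{thm:oracle}
For each $p\ge1$ there is $M_p$ such that the following holds on the instances of order $p$ with convex $g$, \eqref{eq:beta}, $x^1=z^0$, $\Delta\le2$, and \eqref{eq:model} with $M=M_p$. The dimension and $\lambda>0$ are unrestricted.
\begin{itemize}
\item[(a)] A randomized algorithm that meets Definition \ref{def:d} with probability greater than $1/2$ needs $\Omega(\epsilon^{-(p+1)/p})$ evaluations.
\item[(b)] A deterministic algorithm needs $\Omega(\log\log(1/\eta))$ evaluations to come within $\eta$ of a point $y$ with $\Theta'(y;d)\ge-\|d\|/6$ for all $d$.
\end{itemize}
\end{theorem}
\begin{proof}
By mollifying $[\cdot]_+$, fix a convex $C^\infty$ function $g_0\ge0$ with $0\le g_0'\le1$ and $g_0(s)=s$ for $s\ge1/2$.

(a) For each integer $I\ge1$, \cite[Sections 4 and 5]{CDHS} construct a random smooth function $\hat h=h+\|\cdot\|^2/10$, which we normalize by $h(0)=0$. It satisfies $h\ge-12I$ and $\|\nabla h\|\le23\sqrt I$. The $j$th derivative of $\hat h$ is $l_j$-Lipschitz, with $l_j$ independent of $I$. For any algorithm, with probability at least $1/2$ its first $I$ queries all satisfy $\|\nabla\hat h\|>1/2$.

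For small $\epsilon$ define $\sigma\le1$ by $\sigma^p=2(8+l_1)\epsilon$, and let $I=\lfloor\sigma^{-(p+1)}/12\rfloor$. Take $L=1$, $g=g_0$, $\beta_1=3$, $\lambda=\sigma^{p-1}/10$ and $\psi_0(\theta)=2+\sigma^{p+1}h(\theta/\sigma)$. This instance belongs to the stated class. Moreover $\psi_0\ge1$, $\|\nabla\psi_0\|\le7$ and $f(\theta)=2+\sigma^{p+1}\hat h(\theta/\sigma)$.

Let $y=(\theta,u)$ be as in Definition \ref{def:d}. Then $u=\psi_0(\theta)$, since otherwise moving $u$ towards $\psi_0(\theta)$ has slope at most $-2$. The directions $(e,\nabla\psi_0(\theta)^\top e)$ now give $\|\nabla f(\theta)\|\le8\epsilon$. At the parameter $\theta'$ of the output, $\|\nabla f(\theta')\|\le(8+l_1)\epsilon$, that is, $\|\nabla\hat h(\theta'/\sigma)\|\le1/2$. One evaluation is simulated by one query to $\hat h$, so at least $I$ evaluations are needed.

(b) Take $n=1$, $L=2$, $\psi_1=1+|u_1|$, $g=g_0(u_2)$, $\lambda=1/8$ and $(\beta_1,\beta_2)=(5,3)$. The function $\psi_0$ will have slope in $[1/2,3/2]$ and a zero $\theta^*\in[-1/4,1/4]$. Off $\Fz$, reducing the last violated equation while preserving any later one gives slope at most $-2$ along a unit direction. At $Z(\theta)$ with $\theta\ne\theta^*$ we have $|f'(\theta)|\ge7/16$ and $\|Z'(\theta)\|\le\sqrt{11/2}$, which gives slope below $-1/6$. So the only possible $y$ is $Z(\theta^*)$.

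Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$, and let $B\ge1$ bound its derivatives of orders $0$ to $p+1$. Put $s_0=1/(4B)$ and $s_{j+1}=s_j^{p+2}/2$. Start from $\psi_0(\theta)=\theta$, whose zero is $\theta_0=0$. Before answering query $j+1$, add $\pm s_j^{p+2}\varphi((\theta-\theta_j)/s_j)$ to $\psi_0$, where $\theta_j$ is the current zero. Together these additions change the derivatives up to order $p+1$ by at most $B\sum_js_j\le1/2$.

The zero thus moves by a distance between $\frac23s_j^{p+2}$ and $2s_j^{p+2}$. Choose the sign so that it moves away from the query. Then $\B(\theta_{j+1};s_{j+1})$ lies in $\B(\theta_j;s_j)$ and misses the query, so later additions do not change earlier answers. After $k$ evaluations, treat the output as query $k+1$. Its distance from $\theta^*=\theta_{k+1}$ exceeds $s_{k+1}\ge s_0^{(p+3)^{k+1}}$, which proves (b).
\end{proof}

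Next we consider the exponent $\cO(m)$ in Theorem \ref{thm:net}. Under the exponential time hypothesis (ETH), $k$-cliques in $N$-vertex graphs cannot be detected in time $\vartheta(k)N^{o(k)}$ for any computable $\vartheta$ \cite{CHKX}.

\begin{theorem}\label{thm:eth}
Assume ETH, fix an integer $\kappa\ge39$ and put $\epsilon=n^{-\kappa}$. For no computable $\vartheta$ can a point within $\epsilon$ of an $(\epsilon,1,\epsilon^{2/3})$-stationary point of $f$ be found in time $\vartheta(m)n^{o(m)}$. This holds for three-layer instances with $m$ ReLUs in total, whose smooth functions have degree at most $2$ and polynomially bounded integer coefficients.
\end{theorem}
\begin{proof}
Take a graph on $\{1,\dots,N\}$ and $2\le k\le N$. Let $\theta$ consist of $t\in\R$ and of $x^a\in\R^N$, $s_a\in\R$ for $1\le a\le k$. Let $R(\theta)$ be the sum of the absolute values of the $4k$ quadratic forms
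\[
\|x^a\|^2-t^2,\qquad \sum_ii\,(x_i^a)^2-ts_a,\qquad \sum_ii^2(x_i^a)^2-s_a^2,\qquad t\sum_ix_i^a-t^2,
\]
and of the form $E=\sum_{a<a'}\sum_{(i,i')}x_i^ax_{i'}^{a'}$, where $(i,i')$ runs over equal or nonadjacent pairs. Put
\[
\Xi=9N^3,\qquad c_0=10^{-4}N^{-7},\qquad P=\Xi\,(R/c_0-t^2),\qquad f=(1+P)^2+\|\theta\|^2 .
\]
This is an instance of the stated kind with $m=4k+1$, and $P$ is homogeneous of degree $2$. Put $\varrho=\epsilon^{2/3}$. The choice of $\kappa$ gives $\epsilon\le\varrho/(100\,\Xi)$ and $\Xi\varrho^2\le1$. Let $y$ be $(\epsilon,1,\varrho)$-stationary.

Suppose there is no $k$-clique. We claim that $P\ge0$. Otherwise there is $\theta$ with $t=1$ and $R<c_0$. The first three forms give $|s_a|\le2N$ and
\[
\sum_i(i-s_a)^2(x_i^a)^2\le c_0(1+|s_a|)^2\le9N^2c_0 .
\]
Let $i_a$ be a vertex nearest to $s_a$. All other vertices have $|i-s_a|\ge1/2$, so $\sum_{i\ne i_a}|x_i^a|\le6N^{3/2}\sqrt{c_0}=0.06N^{-2}$. The fourth form then gives $\|x^a-e_{i_a}\|_1\le0.2N^{-2}$, where $e_i$ is the $i$th basis vector. Hence $E$ differs by at most $0.3$ from its value at these basis vectors, and that value is at least $1$. This contradicts $R<c_0$. Consequently $-\epsilon\|y\|\le f'(y;-y)\le-2\|y\|^2$, so $\|y\|\le\epsilon/2$.

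Suppose $\{i_1,\dots,i_k\}$ is a clique. The point $t=1$, $x^a=e_{i_a}$, $s_a=i_a$ has $R=0$ and squared norm at most $3N^3$. Its normalization $d$ satisfies $-\Xi\le P(d)\le-3$, and so $f(\varrho d/2)\le1-\varrho^2/2$. If $\|y\|\le3\epsilon$, then $\|\varrho d/2-y\|\le0.53\varrho$ and $f(y)\ge1-18\,\Xi\epsilon^2$. In that case \eqref{eq:ball} gives
\[
f(\varrho d/2)\ge1-18\,\Xi\epsilon^2-\epsilon\varrho-\tfrac12(0.53\varrho)^2>1-\varrho^2/2,
\]
a contradiction. Thus $\|y\|>3\epsilon$. The output therefore has norm greater than $2\epsilon$ exactly when the graph has a $k$-clique.
\end{proof}

On these instances $M$ is polynomial in $n$, so for large $\kappa$ Theorem \ref{thm:net} solves this task in $n^{\cO(m)}$ operations. Theorem \ref{thm:eth} concerns Definition \ref{def:ball}. It is not a lower bound for the weaker Definition \ref{def:d}.

\section{Conclusion}
SALM turns approximate minimization on balls of radius $r$ into an $\cO(\epsilon^{-1}r^{-1})$ bound for approximate stationarity, and locates the stationary point at doubly logarithmic extra cost. This lowers the exponent of \cite{JWC26} from $2$ to $1$ for ReLU Elman RNNs and to $3/2$ for problems of order $2$, with a stronger second-order conclusion. The iterations have polynomial cost for a fixed number of nearly zero ReLU arguments and, in the first case, a fixed hidden width. We do not know whether an exponent below $2$ can be attained with only $2^{\cO(m)}\bar N^{\cO(1)}$ operations per iteration.

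\end{document}
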